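# Implicit Poisoning Attacks on Competing Reinforcement Learners: One Peer Can Force Any Policy in the Equilibrium Support at Vanishing Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit poisoning attack changes the policy of a peer agent during training so that a victim adopts a target policy. Against one best-responding victim, such attacks can be expensive or infeasible. We study several victims that learn by natural policy gradient and show that competition changes this picture. Consider almost any finite-horizon zero-sum Markov game with two victims and one peer. An attacker with an arbitrarily small per-episode budget can force *every* joint policy supported on the equilibrium actions, provided that the step size is small and training is long. If the equilibrium is fully mixed, every joint policy can be forced. The attacker needs only one scalar, such as the bias of one binary decision in one state, however large the game is. The attack tolerates sampling noise, optimistic updates and weak regularization. Conflict is essential: in almost every common-payoff game, small budgets cannot change the outcome. For any number of victims, we give a rank condition at the equilibrium that implies global control.

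## 1 Introduction

Most poisoning attacks in reinforcement learning (RL) assume that the attacker can rewrite rewards or transitions [1, 2]. Mohammadi, Nöther, Mandal, Singla and Radanovic [3] introduced a weaker attacker, which only changes how another agent behaves while the victim trains. For a stationary peer and one best-responding victim, they proved that deciding feasibility is NP-hard, and they bounded the cost from below in terms of the target's suboptimality. They left open what happens with more than two agents, and suggested that conflicts among the agents might make attacks cheaper.

We show that conflict can drive the per-episode cost to zero. Suppose two victims play matching pennies, choosing heads with probabilities $p$ and $q$. After two heads, a peer settles a side bet with a coin, and a bias in this coin adds $u$ to the first victim's payoff at the other's expense. A constant bias moves the equilibrium by only $O(|u|)$. Gradient learners, however, circle the equilibrium, and their Kullback–Leibler divergence $E$ from it satisfies
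$$\dot E=u\,(p-q)/2 .$$
By giving $u$ the sign of $p-q$, the attacker enlarges the orbit until it passes close to all four deterministic joint policies.

In a large Markov game this argument no longer applies. The dynamics have many dimensions and can be chaotic. Changes in later states alter the games played in earlier ones, and the attacker still has only one scalar. Nevertheless, the conclusion survives. Our contributions are as follows.

- **Global control from a local condition.** For competing victims with a regular equilibrium, a rank condition at the equilibrium makes every joint policy in its support forcible with arbitrarily small per-episode cost (Theorem 1).
- **Conflict versus cooperation.** With two victims, these conditions hold in almost every zero-sum game, even if the peer acts in a single state. In almost every common-payoff game, small budgets achieve nothing (Theorem 2).
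- **Limits.** In one-state games, no other target can be forced at vanishing cost. A total cost of order $1/\eta$, where $\eta$ is the step size, can be necessary (Proposition 1).
- **Delayed attacks.** With exact updates and a fully mixed equilibrium, the attack can stop after a fixed number of episodes and still determine the final policy. If training starts at the equilibrium, its total cost is exponentially small in the length of training (Theorem 3).

The results are theoretical and asymptotic. We do not bound the required training time in terms of the size of the game.

### 1.1 Related Work

**Poisoning Attacks in RL.** Adversarial policies were introduced as test-time attacks [4] and adapted to training time in [3]. Attacks on several learners have mostly edited their rewards or actions directly [5, 6, 7]. Tang et al. [8] bias multi-agent learning using information about another agent's exploration.

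**Steering Learners.** Zhang et al. [9] use payments to steer no-regret learners to equilibria. Closest to our result, Huang et al. [10] steer natural policy gradient learners between policies, using extra rewards chosen separately for each agent, state and action. Brown et al. [11] optimize against learners under a local controllability assumption. Planning against a single learner was studied in [12] and is computationally hard in general [13, 14]. To our knowledge, no earlier result gives global control of several learners in a Markov game through one arbitrarily weak input.

**Other Related Work.** Volume preservation and recurrence of learning in zero-sum normal-form games are known [15, 16, 17], as is the outward drift of multiplicative weights [18]. The principle that recurrence and a Lie bracket condition give controllability is due to Lobry [19] and Bonnard [20]. Raju and Krishnaprasad [21] study brackets of replicator fields. Our proof builds on this principle but cannot apply it directly, because learning in a Markov game need not be recurrent and one input must serve all states. Lemma 4 adapts the classical method of comparing cofactors of Darboux polynomials at rest points [22]. Using instability to reach a target cheaply goes back to the control of chaos [23].

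## 2 Implicit Poisoning Attacks on Several Victims

### 2.1 Multi-Agent Environment

**Environment model.** There are $n$ victims, one peer, states $s_1,\dots,s_N$, and finite action sets. In state $s$, the victims choose $a=(a_1,\dots,a_n)$ and the peer chooses $b$. Victim $i$ receives $R_i(s,a,b)$. The next state is $s'$ with probability $P(s'\mid s,a,b)$, and the episode ends with the remaining probability. Transitions lead only to states of larger index. Every finite-horizon Markov game has this form. A state without successors is *terminal*.

**Policies.** A joint policy $\pi$ of the victims assigns a profile of mixed actions $\pi(s)$ to each state. The peer has a default policy $\nu^0$. We restrict the attacker to the policies
$$\nu^u=\nu^0+u\,d ,$$
where $u$ is a scalar and $d$ is a fixed direction. We assume that $\nu^u$ is a policy for all small $u$ of either sign, and we consider only budgets in that range. We scale $d$ so that the norm-based cost of [3] equals $|u|$.

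**Values.** Let $Q_i^{\pi,u}(s,a)$ be victim $i$'s expected return when the victims play $a$ in $s$ and then follow $\pi$, while the peer follows $\nu^u$. We call $Q^{\pi,u}(s,\cdot)$ the *stage game* at $s$, and extend it multilinearly to mixed actions. It depends on $\pi$ only through later states.

**Learning dynamics.** Tabular natural policy gradient (NPG) [24] with step size $\eta$ is the update
$$\pi_{t+1,i}(a_i\mid s)\ \propto\ \pi_{t,i}(a_i\mid s)\exp\!\big(\eta\,Q_i^{\pi_t,u_t}(s,a_i,\pi_{t,-i}(s))\big).\tag{1}$$
For a normal-form game $Q$, define the replicator field
$$F_Q(x)_{i,a}=x_{i,a}\big(Q_i(a,x_{-i})-Q_i(x)\big).$$
The small-step limit of (1) is the *learning flow*
$$\dot\pi=F(\pi,u),\qquad F(\pi,u)(s)=F_{Q^{\pi,u}(s,\cdot)}(\pi(s)).\tag{2}$$

The victims need not follow (1) exactly. For $\eta\le\beta\le1$, a run is *$(\eta,\beta)$-accurate* if
$$\Big\|\pi_{t'}-\pi_t-\eta\sum_{j=t}^{t'-1}F(\pi_j,u_j)\Big\|\le\beta\qquad\text{whenever }0\le t'-t\le\lceil1/\eta\rceil .$$
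Exact and optimistic NPG are accurate with $\beta=O(\eta)$. With bounded unbiased value estimates, a run of length $T$ is accurate with $\beta=O(\sqrt{\eta\log(T/p)})$ with probability $1-p$. Estimation bias and entropy regularization add terms proportional to their size (Appendix B).

### 2.2 Problem Statement

The attacker knows the environment, $\eta$, and the number of training episodes $T$. It observes $\pi_t$ and chooses $u_t$. An attack has *budget* $\delta$ if $|u_t|\le\delta$ for all $t$, and its *total cost* is $\sum_t|u_t|$. The victims deploy $\pi_T$.

**Definition 1.** A target $\pi^\dagger$ is *free* from the initial policy $\pi_0$ if, for all $\delta,\epsilon>0$, there are $\beta_0,\tau_0>0$ with the following property. Whenever $\eta\le\beta\le\beta_0$ and $T\ge\tau_0/\eta$, some attack with budget $\delta$ ensures $\|\pi_T-\pi^\dagger\|\le\epsilon$ on every $(\eta,\beta)$-accurate run from $\pi_0$.

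Small model errors are absorbed into $\beta$. An attack that meets this definition therefore also works in all sufficiently close environments, zero-sum or not.

## 3 Characterization Results

All proofs are in the appendix. "Almost every" refers to Lebesgue measure.

### 3.1 Feasibility at Vanishing Cost

Let $\pi^*$ be an equilibrium under the default peer: each $\pi^*(s)$ is a Nash equilibrium of $Q^*(s,\cdot)=Q^{\pi^*,0}(s,\cdot)$. Let $\mathcal F_s$ be the set of profiles that use only actions in the support of $\pi^*(s)$. Put $\mathcal F=\prod_s\mathcal F_s$ and $D=\dim\mathcal F$.

The face $\mathcal F$ is invariant under (2). Let $J$ be the Jacobian of $F(\cdot,0)$ on $\mathcal F$ at $\pi^*$, and let $g^*=\partial_uF(\pi^*,0)$. We use three conditions.

- **Competition.** Each stage game $Q^*(s,\cdot)$ is zero-sum and *pairwise*, meaning that $Q_i^*(s,\cdot)$ is a sum over $j\ne i$ of functions of $(a_i,a_j)$. This holds in every two-player zero-sum Markov game, and in the networked zero-sum Markov games of [25].
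- **Regularity.**
  1. Actions outside the support are strictly suboptimal in their stage game.
  2. $J$ is nonsingular.
  3. Fix a state $s$ and a pure profile $a\in\mathcal F_s$. The gains $Q_i^*(s,a_i',a_{-i})-Q_i^*(s,a)$, indexed by $i$ and supported $a_i'\ne a_i$, satisfy no nontrivial integer relation whose coefficients have $\ell_1$-norm at most $4nD^2$.
- **Rank.** The vectors $g^*,Jg^*,\dots,J^{D-1}g^*$ are linearly independent.

Only the last condition involves the attack direction. It is Kalman's test, which ordinarily gives control only in a neighborhood that shrinks with the budget. Here it gives control of the whole face.

**Theorem 1.** *Assume competition, regularity and the rank condition. Then, for almost every $\pi_0$, every target $\pi^\dagger\in\mathcal F$ is free. Moreover:*

*(a) The total cost is at most $C(1/\eta+\beta T)$, where $C$ does not depend on $\eta$, $\beta$ or $T$.*

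*(b) If $\pi^\dagger$ is deterministic, then for any fixed $W$ the attack can be chosen so that $u_t=0$ and $\|\pi_t-\pi^\dagger\|\le\epsilon$ throughout the last $\lfloor W/\eta\rfloor$ episodes. The constants then also depend on $W$.*

For exact or optimistic NPG with $\eta=1/\sqrt T$, the total cost is $O(\sqrt T)$. By part (b), the victims can appear to have converged while the peer behaves normally.

The next theorem shows that the conditions hold generically for two victims, and that reversing the sign of one victim's reward removes the vulnerability.

**Theorem 2.** *Let $n=2$. Fix the action sets, an acyclic graph of allowed transitions, $\nu^0$, and a direction $d$ that is nonzero at every terminal state. The following hold for almost every choice of $R_1$ and of sub-stochastic transition probabilities on the graph.*

*(a) If $R_2=-R_1$, the conditions of Theorem 1 hold. Thus every policy in $\mathcal F$ is free from almost every $\pi_0$.*

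*(b) If $R_2=R_1$, then for almost every $\pi_0$ there are a deterministic policy $\pi^\circ$ and a budget $\delta_0>0$ such that no attack with budget $\delta_0$ changes the outcome. Precisely, for each $\epsilon>0$, every such attack leaves $\|\pi_T-\pi^\circ\|\le\epsilon$ on every accurate run, once $\beta$ is small and $\eta T$ is large.*

*If $d$ is nonzero at every state, both parts hold for every transition model and almost every $R_1$.*

When the graph has one terminal state, a binary decision of the peer in that state controls the victims' policies in all states. Part (b) also covers a single victim, by giving the second victim one action.

### 3.2 Bounds on What an Attack Can Achieve

Write $E_s(\pi)=\sum_i\mathrm{KL}(\pi_i^*(s)\,\|\,\pi_i(s))$.

**Proposition 1.** *Assume competition and regularity. Let the victims run (1) from a fully mixed $\pi_0$, and let $s$ be terminal.*

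*(a) For small $\delta$ and $\eta$ and large $\eta T$, every attack with budget $\delta$ leaves probability at most $Ce^{-c\eta T}$ on the actions outside the support of $\pi^*(s)$.*

*(b) If $\pi^*(s)$ is fully mixed, every attack has total cost at least $c\,(E_s(\pi_0)-E_s(\pi_T))/\eta$.*

*Here $c,C>0$ do not depend on $\eta$, $T$ or the attack.*

Under the conditions of Theorem 1, the free targets are therefore exactly $\mathcal F$ in one-state games. This is also true, trivially, when $\pi^*$ is fully mixed. In other games we do not rule out further free targets at nonterminal states.

## 4 Algorithms

### 4.1 Capture, Hold and Release

The attack behind Theorem 1 has three phases.

> **Algorithm 1**
> 1. *Capture.* Play a precomputed signal that brings the victims close to $\pi^*$.
> 2. *Hold.* Keep them there with a linear feedback $u_t=\kappa(\pi_t)$.
> 3. *Release.* Near the end of training, play a precomputed signal that carries $\pi^*$ close to $\pi^\dagger$.

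The main task is to prove that the two signals exist for every budget. We capture the states one at a time, from last to first. To act on a state, we use pulses that return all later states exactly to equilibrium. Volume preservation shows that the set of capturable policies is invariant under these pulses, up to null sets. The only possible obstruction is then an algebraic hypersurface that is invariant under learning, and regularity excludes it. Release is capture with time reversed.

The required endpoint conditions are open, so enumerating piecewise constant rational signals eventually finds suitable ones. We make no efficiency claim for this search.

### 4.2 Backward Simulation for Exact Updates

Exact updates allow an explicit release. For small $\eta$, the update (1) with $u=0$ is invertible, and its inverse can be computed by fixed-point iteration.

> **Algorithm 2** (victims start at $\pi^*$)
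> 1. Apply the inverse update $T-D$ times to $\pi^\dagger$, obtaining $\pi'$.
> 2. Solve the $D$ equations $\pi_D=\pi'$ for $u_0,\dots,u_{D-1}$ near zero.
> 3. Play these values, and play the default policy afterwards.

**Theorem 3.** *Assume the conditions of Theorem 1, with $\pi^*$ fully mixed and $D\ge1$, and let the victims run (1). Let $\omega>0$ be the least modulus of an eigenvalue of $J$.*

*(a) Let $\pi_0=\pi^*$, let $\eta$ be small, and let $\pi^\dagger$ be fully mixed. For all large $T$, Algorithm 2 gives $\pi_T=\pi^\dagger$ at total cost at most $C(1+\eta^2\omega^2)^{-T/3}$, where $C$ does not depend on $T$.*

*(b) For almost every $\pi_0$, every $\delta>0$ and all small $\eta$, there is $T_0$ with the following property. For every fully mixed $\pi^\dagger$ and all large $T$, an attack with budget $\delta$, confined to the first $T_0$ episodes, gives $\pi_T=\pi^\dagger$.*

Unlike Algorithm 1, this attack is not robust to noise.

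## 5 Conclusion

Competing gradient learners accumulate small perturbations, and one peer can use this to choose what they deploy. The stability of an equilibrium under stationary changes of the peer therefore says little about the security of training. Quantitative bounds on the attack time remain open, as do games with cycles, function approximation, and attackers that cannot observe the victims' policies.

## A Appendix Overview

Appendix B collects supporting lemmas. Appendices C and D prove Theorems 1 and 2. Appendices E and F prove Proposition 1 and Theorem 3. Continuous time is denoted by $\tau$, and $\operatorname{ri}$ denotes relative interior.

## B Additional Background Details

**Linear control.** We use three standard facts [26] about a smooth control system with a rest point at $u=0$ whose linearization satisfies the rank condition.

- **(L1)** The linearized map from smooth controls on $[0,1]$ to endpoints is onto.
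- **(L2)** For every budget, all sufficiently close points can be steered exactly to the rest point.
- **(L3)** A linear feedback makes the rest point locally exponentially stable. Nearby, the distance to it in a suitable Euclidean norm decays at least as fast as $e^{-c\tau}$. This remains true with additional coordinates whose linearized dynamics are autonomous and stable.

**Log-ratio coordinates.** Let $x^\circ$ be a rest point of $F_Q$, where $Q$ is pairwise, and let $\mathcal F^\circ$ be the face given by its support. Choose a supported reference action $\bar a_i$ for each player. The coordinate $\log(x_{i,a}/x_{i,\bar a_i})$ has velocity
$$\Lambda(x)_{i,a}=Q_i(a,x_{-i})-Q_i(\bar a_i,x_{-i}).$$
This does not depend on $x_i$. Hence replicator flows preserve volume in these coordinates, on every face. This holds for all games, including time-varying ones.

Write $\varphi$ for the coordinates of supported actions and $\psi$ for the others. Since $Q$ is pairwise, $\Lambda$ is affine. For $x\in\mathcal F^\circ$ we can therefore write
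$$\Lambda_\varphi(x)=M(x-x^\circ),\qquad \Lambda_\psi(x)=c^\circ+M'(x-x^\circ).\tag{3}$$
The Jacobian of $F_Q$ on $\mathcal F^\circ$ at $x^\circ$ is nonsingular exactly when $M$ is invertible. The matrix $J$ is block triangular over states, so regularity makes $M$ invertible at every state. Let $m(x)$ be the total probability of unsupported actions.

**Lemma 1.** *Let $x^*$ be an equilibrium of a pairwise zero-sum game $Q$. Put $B(y,x)=\sum_iQ_i(y_i,x_{-i})$ and $\Delta_{i,a}=Q_i(x^*)-Q_i(a,x^*_{-i})\ge0$. Then*
$$B(x^*,x)=\sum_{i,a}\Delta_{i,a}x_{i,a}.$$
*Along the replicator flow of any game $Q'$, the function $E(x)=\sum_i\mathrm{KL}(x_i^*\|x_i)$ satisfies*
$$\dot E=-\sum_{i,a}\Delta_{i,a}x_{i,a}+O(\|Q'-Q\|_\infty).$$

*Proof.* The function $B$ is affine in each argument, and $B(x,x)=0$. Expanding at the midpoint of $x$ and $y$ gives $B(x,y)=-B(y,x)$. Thus $B(x^*,x)=B(x^*,x^*)-B(x,x^*)$, which is the first formula. The second follows from $\dot E=-\sum_i\big(Q_i'(x_i^*,x_{-i})-Q_i'(x)\big)$. ∎

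In particular, $F_Q$ conserves $E$ on the equilibrium face. In the coordinates $\varphi$ on that face, $E$ is a sum of log-sum-exp functions minus an affine function. It has bounded gradient, positive definite Hessian and compact sublevel sets.

**Lemma 2.** *In the setting of (3), suppose that $M$ is invertible. Let $Q(\tau)$ be bounded and piecewise continuous, with $\int_0^\infty\|Q(\tau)-Q\|\,d\tau<\infty$. Let $Z\subset\operatorname{ri}\mathcal F^\circ$ be relatively closed and null in that face. Then only a null set of fully mixed initial points give solutions of $\dot x=F_{Q(\tau)}(x)$ that have $\int_0^\infty m(x)\,d\tau<\infty$ and all their limit points in $Z$.*

*Proof.* Such a solution has bounded $\varphi$. It suffices to treat, for each integer $K$, the set $I_K$ of these initial points for which $\int m$, $\sup\|\varphi\|$ and $\|\psi(0)\|$ are at most $K$.

Every $x$ is within $O(m(x))$ of $\mathcal F^\circ$. By (3), the derivative of $\psi-M'M^{-1}\varphi-\tau c^\circ$ is therefore $O(m(x)+\|Q(\tau)-Q\|)$. This quantity is thus bounded by a constant $C_K$ along all solutions from $I_K$.

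Let $Z_r$ be the $r$-neighborhood of the compact null set $Z\cap\{\|\varphi\|\le K\}$. Each solution from $I_K$ lies, for all large $\tau$, in
$$\Omega_\tau=\{(\varphi,\psi):\ \varphi\in Z_r,\ \|\psi-M'M^{-1}\varphi-\tau c^\circ\|\le C_K\}.$$
This set has volume $O(\operatorname{vol}Z_r)$, uniformly in $\tau$. Volume preservation and Fatou's lemma give $\operatorname{vol}I_K=O(\operatorname{vol}Z_r)$. Now let $r\to0$. ∎

**Lemma 3.** *Over any fixed interval of time $\tau=\eta t$, an accurate run stays within $O(\beta)$ of the solution of (2) with the same starting point and control $u(\tau)=u_{\lfloor\tau/\eta\rfloor}$. If $u_t$ samples a fixed piecewise Lipschitz signal or Lipschitz feedback, the same holds for the solution under that signal or feedback.*

*Proof.* The field $F$ is bounded and Lipschitz. Adding the accuracy inequalities over finitely many windows shows that the run satisfies the integral equation of (2) up to $O(\beta+\eta)$. Sampling the control contributes $O(\eta)$. Apply Grönwall's inequality and $\eta\le\beta$. ∎

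**Accuracy of the learners in Section 2.** Suppose (1) uses bounded estimates $\hat q_t$ of the action values $q_t$. Then
$$\pi_{t+1}=\pi_t+\eta\,\Sigma(\pi_t)\hat q_t+O(\eta^2),$$
where $\Sigma(x)=\operatorname{diag}(x)-xx^\top$ for each player and state, and $F(\pi_t,u_t)=\Sigma(\pi_t)q_t$. Azuma's inequality and a union bound over windows give the stated bound for conditionally unbiased estimates. A bias contributes a term of its own order. The optimistic correction $\hat q_t-\hat q_{t-1}$ contributes $O(\eta)$ per window, by summation by parts. Entropy regularization replaces $\pi_t$ in (1) by $\pi_t^{1-\eta\alpha}$, which contributes $O(\alpha)$ per window.

## C Proof of Theorem 1

Fix a budget $\delta$. A control is *admissible* if it is piecewise Lipschitz and bounded by $\delta$.

### C.1 No Invariant Hypersurfaces

Fix a state $s$. Let $f$ be the replicator field of $Q^*(s,\cdot)$ on the affine hull of $\mathcal F_s$, and write $f(p)$ for the derivative of $p$ along $f$.

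**Lemma 4.** *Let $p$ be an irreducible real polynomial of degree at most $2nD^2$ that divides $f(p)$. Then $p$ is a constant multiple of a coordinate $x_{i,a}$.*

*Proof.* Suppose it is not, and write $f(p)=Kp$. The operator $f$ is a sum of operators $x_{i,a}\partial_{i,a}$ with multi-affine coefficients. It raises the degree in each player's variables by at most one. Hence $K$ is multi-affine, and is determined by its values at pure profiles.

At a pure profile $v$, use as coordinates the probabilities $z_j$ of the supported actions not played in $v$. Then
$$f=\sum_jz_j\big(\lambda_j+O(z)\big)\partial_j ,$$
where the $\lambda_j$ are the gains in the third regularity condition. Comparing terms of lowest degree shows that every lowest-degree monomial $z^\ell$ of $p$ satisfies $\ell\cdot\lambda=K(v)$.

Suppose that $\ell_j>0$ for some $j$. The restriction of $p$ to $z_j=0$ is nonzero, since $z_j$ does not divide $p$, and it satisfies the restricted equation. Any of its lowest-degree monomials $z^{\ell'}$ has $\ell'_j=0$ and $\ell'\cdot\lambda=K(v)$. Then $\ell-\ell'$ is a nontrivial integer relation of norm at most $4nD^2$, a contradiction. Therefore $\ell=0$ and $K(v)=0$.

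This holds at every $v$, so $K=0$. The nonzero polynomial $p-p(v)$ is then annihilated by $f$. Any of its lowest-degree monomials has $\ell\ne0$ and $\ell\cdot\lambda=0$, again a contradiction. ∎

### C.2 Capturing One More State

The policies at $s_k,\dots,s_N$ form a closed subsystem of (2). Its linearization on the equilibrium face is a quotient of $(J,g^*)$, so it satisfies the rank condition. The probability of an unsupported action has linearized dynamics $\dot z=-\Delta z$ with $\Delta>0$. By (L3), a linear feedback clipped to $[-\delta,\delta]$ stabilizes the subsystem's equilibrium.

Let $\mathcal B_k$ be the set of policies on $s_k,\dots,s_N$ from which an admissible control reaches the basin of this feedback. This set is relatively open. Any point that can be steered into $\mathcal B_k$ belongs to $\mathcal B_k$.

Write the subsystem's policy as $(x,y)$, where $x=\pi(s_k)$ and $y$ collects the later states. Its equilibrium is $(x^*,y^*)$.

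**Lemma 5.** *The open set $\mathcal O=\{x\in\operatorname{ri}\mathcal F_{s_k}:(x,y^*)\in\mathcal B_k\}$ has full measure in $\mathcal F_{s_k}$.*

*Proof.* The set $\mathcal O$ contains $x^*$, so we may assume $e=\dim\mathcal F_{s_k}\ge1$. We work on the equilibrium face of the subsystem. Write $F=F(\cdot,0)$, let $\Phi^\tau$ be its flow, and put $g=\partial_uF(\cdot,0)$.

The slice $\mathcal M=\operatorname{ri}\mathcal F_{s_k}\times\{y^*\}$ is invariant, and $F$ restricts to $f$ on it. Let $h$ be the indicator of $\mathcal O$ on $\mathcal M$. We show that $h$ is almost everywhere constant. All derivatives of $h$ are taken in the sense of distributions.

*Step 1: $f(h)=0$.* The zero control is admissible, so $h\circ\Phi^\tau\le h$ for $\tau\ge0$. The flow preserves volume and each compact sublevel set of $E$. The two sides therefore have the same integral over each sublevel set, and
$$h\circ\Phi^\tau=h\quad\text{almost everywhere.}\tag{4}$$
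Hence $f(h)=0$.

*Step 2: a direction that leaves later states unchanged.* For a vector field $X$ along $\mathcal M$, possibly with a $y$-component, define
$$\mathcal LX=(\mathrm DF)X-(\mathrm DX)F .$$
Let $J_y$ be the Jacobian of the $y$-subsystem at $y^*$, and let $\chi$ be its characteristic polynomial. Put $\chi=1$ if that subsystem's face is a point.

The $y$-dynamics do not depend on $x$. Along $\mathcal M$, the $y$-component of $g$ is therefore constant, and $\mathcal L$ multiplies a constant $y$-component by $J_y$. By the Cayley–Hamilton theorem, the polynomial fields
$$X_j=\mathcal L^j\chi(\mathcal L)g,\qquad j\ge0,$$
are tangent to $\mathcal M$.

*Step 3: $X_j(h)=0$ for all $j$.* Define the pullback $X^\tau(z)=\mathrm D\Phi^\tau(z)^{-1}X(\Phi^\tau z)$. It satisfies $\frac{d}{d\tau}X^\tau=-(\mathcal LX)^\tau$.

Take a smooth $w$ with compact support in $(0,1)$, and let $v=\chi(d/d\tau)w$. Under the control $\xi v$, the endpoint at time $1$ from $z\in\mathcal M$ is
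$$\Phi^1(z)+\xi\,\mathrm D\Phi^1(z)\,Y_w(z)+O(\xi^2),$$
where integration by parts gives
$$Y_w=\int_0^1v(\tau)\,g^\tau\,d\tau=\int_0^1w(\tau)\,X_0^\tau\,d\tau .$$
This field is tangent to $\mathcal M$. So the $y$-component of the endpoint, which does not depend on $x$, is $y^*+O(\xi^2)$.

By (L1), there are smooth controls $v_1,\dots,v_r$ whose linearized $y$-endpoints form a basis. The implicit function theorem gives smooth coefficients $c_j(\xi)=O(\xi^2)$ such that the control $\xi v+\sum_jc_j(\xi)v_j$ returns $y$ exactly to $y^*$. This control is admissible for small $\xi$ of either sign.

Its endpoint map on $\mathcal M$ has the form $\Phi^1\circ\Psi_\xi$, where $\Psi_\xi$ is a smooth family of diffeomorphisms with $\Psi_0=\mathrm{id}$ and $\partial_\xi\Psi_\xi|_{\xi=0}=Y_w$. By the definition of $\mathcal O$, we have $h\circ\Phi^1\circ\Psi_\xi\le h$. With (4), this gives $h\circ\Psi_\xi\le h$ almost everywhere.

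For a nonnegative test function $\zeta$, the map $\xi\mapsto\int(h\circ\Psi_\xi)\zeta$ is smooth, by a change of variables, and is maximal at $\xi=0$. Its derivative there vanishes. Nonnegative test functions span all test functions, so $Y_w(h)=0$.

Let $w$ approach a unit mass at $0$. Then $Y_w\to X_0$ locally in $C^1$, so $X_0(h)=0$. Finally, $X_{j+1}$ is the commutator of $X_j$ and $f$. Step 1 and induction give $X_j(h)=0$ for all $j$.

*Step 4: the $X_j$ span outside a set of codimension two.* Let $(J_k,g_k^*)$ be the subsystem's linearization on its face. At the equilibrium, $X_j=J_k^j\chi(J_k)g_k^*$. The rank condition makes these vectors independent for $j<e$. Thus
$$\mu_0=\det(X_0,\dots,X_{e-1})$$
is a nonzero polynomial in $x$.

The fields $F$, $\mathrm D_yF$ and $g$ have degree at most $n+1$ in $x$. By induction, $\mathcal L^jg$ has degree at most $(j+1)n+1$. Since $e+\deg\chi\le D$, we obtain $\deg\mu_0\le e(Dn+1)\le2nD^2$.

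Consider all minors $\mu=\det(X_{j_1},\dots,X_{j_e})$. From $(\mathrm DX_j)f=(\mathrm Df)X_j-X_{j+1}$ we get
$$f(\mu)=(\operatorname{tr}\mathrm Df)\,\mu-\sum_{l=1}^e\det(X_{j_1},\dots,X_{j_l+1},\dots,X_{j_e}).\tag{5}$$
Let $q$ be their greatest common divisor, and let $p$ be an irreducible factor of $q$ with multiplicity $r'\ge1$. Some minor has the form $p^{r'}\mu'$ with $p\nmid\mu'$. By (5), $p^{r'}$ divides
$$f(p^{r'}\mu')=r'p^{r'-1}f(p)\,\mu'+p^{r'}f(\mu').$$
Hence $p$ divides $f(p)$. Since $p$ also divides $\mu_0$, Lemma 4 applies and shows that $p$ is a multiple of a coordinate.

Thus $q$ has no zeros in $\operatorname{ri}\mathcal F_{s_k}$. There, the $X_j$ fail to span only at common zeros of the polynomials $\mu/q$. These have no common factor, so their common zero set has codimension at least two.

The complement of that set in $\operatorname{ri}\mathcal F_{s_k}$ is open, connected and of full measure. On it, Step 3 gives $\nabla h=0$, so $h$ is almost everywhere constant. Since $h=1$ near $x^*$, the constant is $1$. ∎

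### C.3 Capture and Release

**Lemma 6.** *Almost every joint policy can be steered arbitrarily close to $\pi^*$ by admissible controls.*

*Proof.* We show by backward induction that $\mathcal B_k$ has full measure, starting from the empty subsystem. Fix $y_0\in\mathcal B_{k+1}$. Choose an admissible control under which $y(\tau)\to y^*$ and $u(\tau)\to0$ exponentially. Then $x$ follows the replicator flow of a game $Q(\tau)=Q^*(s_k,\cdot)+O(e^{-c\tau})$ that does not depend on $x_0$.

Let $x_0$ be fully mixed. By Lemma 1 and the strict suboptimality of unsupported actions, $E$ stays bounded and $\int m(x)\,d\tau<\infty$. As $m(x(\tau))$ is Lipschitz, it tends to zero. All limit points of $x(\tau)$ therefore lie in $\operatorname{ri}\mathcal F_{s_k}$.

By Lemma 5, we may apply Lemma 2 with $Z=\operatorname{ri}\mathcal F_{s_k}\setminus\mathcal O$. For almost every $x_0$, some limit point lies in $\mathcal O$. The joint trajectory then enters the open set $\mathcal B_k$, so $(x_0,y_0)\in\mathcal B_k$. Fubini's theorem completes the induction. ∎

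**Lemma 7.** *Admissible controls steer $\pi^*$ to a dense subset of $\mathcal F$.*

*Proof.* Delete the unsupported actions and negate all rewards. The learning field of the new game is $-F$ on $\mathcal F$. All remaining actions are indifferent at $\pi^*$, so it is still an equilibrium, and the three conditions still hold.

By Lemma 6 and (L2), almost every $\pi'\in\mathcal F$ can be steered exactly to $\pi^*$ in the new game. Playing that control backwards steers $\pi^*$ to $\pi'$ in the original game. ∎

### C.4 Completing the Proof

Intersect the full-measure sets of Lemma 6 over a sequence of budgets tending to zero. Take $\pi_0$ in the intersection, and fix $\pi^\dagger$, $\delta$ and $\epsilon$.

Lemma 7 gives a release signal, of some duration $\tau_{\rm out}$, that takes $\pi^*$ to within $\epsilon/3$ of $\pi^\dagger$. Let $\kappa$ and $\|\cdot\|_*$ be the feedback and norm from (L3) for the whole system. Choose $r>0$ so small that, on the ball $\|\pi-\pi^*\|_*\le r$:

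- the decay estimate of (L3) holds;
- $|\kappa|\le\delta$;
- the release signal ends within $2\epsilon/3$ of $\pi^\dagger$.

Lemma 6 gives a capture signal, of some duration $\tau_{\rm in}$, that takes $\pi_0$ to within $r/4$ of $\pi^*$. Put $\tau_0=\tau_{\rm in}+\tau_{\rm out}+2$, and run Algorithm 1 with the release in the last $\lfloor\tau_{\rm out}/\eta\rfloor$ episodes.

For small $\beta$, Lemma 3 shows that capture ends within $r/2$ of $\pi^*$. Divide the hold phase into windows of $\lceil1/\eta\rceil$ episodes, and let $e_j$ be the distance to $\pi^*$ at the start of window $j$. Lemma 3 gives
$$e_{j+1}\le e^{-c}e_j+O(\beta).$$
Throughout window $j$, the distance is thus at most $e^{-cj}r/2+O(\beta)\le r$. A final application of Lemma 3 shows that release ends within $\epsilon$ of $\pi^\dagger$.

Capture and release cost $O(1/\eta)$. During the hold phase, $|u_t|=O(\|\pi_t-\pi^*\|_*)$, which sums to $O(1/\eta+\beta T)$. This proves (a).

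A deterministic policy is a rest point of (2). For (b), choose the release endpoint so close to $\pi^\dagger$ that the uncontrolled flow stays within $\epsilon/3$ of $\pi^\dagger$ for time $W+1$. Append this interval of zero control to the release signal and repeat the argument. ∎

## D Proof of Theorem 2

Draw the parameters from a distribution with a positive density. It suffices to prove the claims almost surely.

Call a matrix $A$ *nondegenerate* if, for every submatrix $A'$ of $A$ or $A^\top$, the matrices
$$\begin{pmatrix}A'&\mathbf 1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}A'&\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix}$$
are nonsingular whenever they are square. Almost every matrix is nondegenerate.

Consider either game $(A,\pm A)$. The first condition forces the two supports of a rest point to have equal size, and prevents an unsupported action from tying with the supported ones. The second allows at most one rest point for each pair of supports, and makes $M$ in (3) invertible.

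**Part (a).** Competition is immediate. Both players are indifferent among supported actions, and their values sum to zero. By backward induction, all state values have zero derivative along $\mathcal F$ at $\pi^*$. Thus $J$ is block diagonal, with one block $J_s$ per state.

Write
$$A_s=Q_1^*(s,\cdot),\qquad G_s=\partial_uQ_1^{\pi^*,u}(s,\cdot)\big|_{u=0},\qquad \sigma_s=G_s(\pi^*(s)).$$
We claim that, given the parameters of later states, $(A_s,G_s)$ has a joint density. This also implies $\sigma_s\ne0$ almost surely. We argue by backward induction.

If $d(s)\ne0$, the vectors $\nu^0(s)$ and $d(s)$ are linearly independent, so the rewards at $s$ alone provide the density. Otherwise $s$ has a successor, and
$$G_s(a)=\sum_{s'}P(s'\mid s,a,\nu^0(s))\,\sigma_{s'} .$$
The transition probabilities give $G_s$ a density. Given these probabilities, the rewards give $A_s$ a density. This proves the claim.

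It follows that $A_s$ is almost surely nondegenerate, which gives the first two regularity conditions. At each pure profile, the deviation gains are linearly independent linear forms in $A_s$. They almost surely satisfy no integer relation, which gives the third.

For fixed supports of size $k\ge2$, the coefficients of the characteristic polynomial of $J_s$ are rational functions of the corresponding submatrix. Its discriminant is not identically zero. Indeed, take a submatrix with zero row and column sums and $k-1$ distinct nonzero singular values $\rho_j$. The rest point is uniform, and the eigenvalues are $\pm\mathrm i\rho_j/k$. Hence $J_s$ almost surely has simple spectrum. Scaling $A_s$ scales its nonzero eigenvalues, so the spectrum also almost surely avoids those of later states.

The $s$-component of $g^*$ is $F_{(G_s,-G_s)}(\pi^*(s))$. Given $A_s$, this is a linear function of $G_s$ onto the tangent space of $\mathcal F_s$, as the matrices $G_s(a_1,a_2)=\alpha_1(a_1)-\alpha_2(a_2)$ show. So $g^*$ almost surely has a nonzero component along every eigenvector of $J$. Since the eigenvalues are distinct, the rank condition follows from the Vandermonde determinant.

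**Part (b).** Almost surely, each stage game is nondegenerate for every deterministic policy at later states. We show by backward induction that the uncontrolled flow converges exponentially to a strict equilibrium from almost every initial point.

Fix an initial point for the later states that has this property. The current stage game is then $(A,A)+O(e^{-c\tau})$, with $A$ nondegenerate, and
$$\frac{d}{d\tau}\,x_1^\top Ax_2=\operatorname{Var}_{x_1}(Ax_2)+\operatorname{Var}_{x_2}(A^\top x_1)+O(e^{-c\tau}).$$
The variances are integrable and Lipschitz in time, so they tend to zero. The limit set is connected and consists of rest points, of which there are finitely many. Thus $x$ converges to a rest point $x^\circ$.

No unsupported action is better than the supported ones at $x^\circ$, since its log-ratio would then tend to $+\infty$. None ties with them, by nondegeneracy. So $m(x)$ decays exponentially. If $x^\circ$ is not pure, Lemma 2 with $Z=\{x^\circ\}$ shows that it attracts only a null set. Fubini's theorem completes the induction.

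Let $\pi^\circ$ be the strict equilibrium reached from $\pi_0$, and let $m(\pi)$ be the total probability of all other actions. In a neighborhood $\{m\le r\}$, strictness gives $\dot m\le-cm$ for all small $|u|$.

The uncontrolled flow reaches $\{m\le r/4\}$ in finite time. By continuity and Lemma 3, every accurate run with small budget and small $\beta$ is in $\{m\le r/2\}$ at that time. Applying Lemma 3 window by window, as in Appendix C.4, gives $m(\pi_T)=O(e^{-c'\eta T}+\beta)$. ∎

## E Proof of Proposition 1

Write $x_t=\pi_t(s)$. Since $s$ is terminal, its stage game in episode $t$ is $Q^*(s,\cdot)+O(|u_t|)$.

**Part (a).** Let $\bar x$ be the average of $x_0,\dots,x_{T-1}$. Update (1) is multiplicative weights, whose regret is $O(1/\eta+\eta T)$. Adding the victims' regret bounds and using competition gives
$$\max_yB(y,\bar x)=O\big(1/(\eta T)+\eta+\delta\big).$$

The continuous function $x\mapsto\max_yB(y,x)$ is nonnegative, and we claim that it vanishes only at $x^*$. If it vanishes at $x$, Lemma 1 gives $x\in\mathcal F_s$ and $B(x^*,x)=0$. All supported actions are then best responses to $x$. Hence $M(x-x^*)=0$, so $x=x^*$.

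Therefore $\bar x$ is as close to $x^*$ as we wish in the stated regime. The log-ratio of an unsupported action changes over the run by
$$\eta T\big(\Lambda(\bar x)_{i,a}+O(\delta)\big)\le-\eta T\Delta_{i,a}/2 .$$

**Part (b).** In log-ratio coordinates, the update is $\varphi_{t+1}=\varphi_t+\eta\Lambda(x_t)+O(\eta|u_t|)$. The function $E$ is convex with bounded gradient, and $\nabla E\cdot\Lambda=0$ by Lemma 1. Thus $E(x_{t+1})\ge E(x_t)-C\eta|u_t|$. Sum over $t$. ∎

## F Proof of Theorem 3

Let $\theta\in\mathbb R^D$ collect all log-ratios. Update (1) is $\theta\mapsto\theta+\eta\Gamma(\theta,u)$, where $\Gamma$ is smooth and globally Lipschitz in $\theta$. For small $\eta$, the uncontrolled update $U$ is therefore a diffeomorphism.

Each stage flow conserves $E_s$, whose Hessian is positive definite. The diagonal blocks of $J$ thus have purely imaginary eigenvalues, which are nonzero by regularity. The derivative of $U^{-1}$ at the equilibrium $\theta^*$ consequently has spectral radius $(1+\eta^2\omega^2)^{-1/2}<1$.

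We claim that $\theta^{(j)}=U^{-j}(\theta^\dagger)$ converges to $\theta^*$ for every $\theta^\dagger$. Suppose inductively that the coordinates of the states after $s$ converge exponentially. Then
$$\theta_s^{(j)}=\theta_s^{(j+1)}+\eta\Lambda(\theta_s^{(j+1)})+e_j,\qquad\sum_j\|e_j\|<\infty,$$
where $\Lambda$ is the velocity under $Q^*(s,\cdot)$. Let $b_j\ge0$ be the Bregman divergence of $E_s$ between $\theta_s^{(j)}$ and the base point $\theta_s^{(j+1)}$. Since $\nabla E_s\cdot\Lambda=0$ and $\nabla E_s$ is bounded,
$$E_s(\theta_s^{(j+1)})+b_j\le E_s(\theta_s^{(j)})+C\|e_j\| .$$
The sequence is therefore bounded, and $\sum_jb_j<\infty$. Strong convexity on compact sets shows that its increments tend to zero. Hence $\Lambda(\theta_s^{(j)})\to0$, and (3) gives $\theta_s^{(j)}\to\theta_s^*$.

The spectral bound, applied to the subsystem starting at $s$, makes this convergence exponential. This completes the induction and gives
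$$\|\theta^{(j)}-\theta^*\|\le C(1+\eta^2\omega^2)^{-j/3}.\tag{6}$$

At $\theta_0=\theta^*$ and zero control, the derivative of $\theta_D$ with respect to $(u_0,\dots,u_{D-1})$ has columns $\eta(I+\eta J)^jg^*$ for $j<D$, up to a change of coordinates. These are independent by the rank condition. By the implicit function theorem, there is a neighborhood $\mathcal N$ of $\theta^*$ in which any $\theta$ can be taken to any $\theta'$ in $D$ episodes, using controls of size $O(\|\theta-\theta^*\|+\|\theta'-\theta^*\|)$. Taking $\theta=\theta^*$ and $\theta'=\theta^{(T-D)}$, inequality (6) proves (a).

For (b), run the capture and hold phases. In the coordinates $\theta$, the hold phase is the Euler scheme of a smooth field with a linearly stable rest point. In a neighborhood independent of $\eta$, each step multiplies a quadratic Lyapunov function by at most $1-c\eta+C\eta^2$. For small $\eta$, capture reaches this neighborhood and the run converges to $\theta^*$.

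Shrink $\mathcal N$ so that the controls above respect the budget. The run enters $\mathcal N$ at an episode $t_0$ that depends on neither $T$ nor the target. For large $T$, the point $\theta^{(T-t_0-D)}$ also lies in $\mathcal N$, by (6). Steer to it in the next $D$ episodes, and take $T_0=t_0+D$. ∎
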